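# Sharp Conditions for Monotonic Minimax Estimators of a $p\times p$ Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

To every positive function $h$, Perron associated an orthogonally equivariant estimator $\hat\Sigma^h$ of the parameter of a $p\times p$ Wishart matrix with $n$ degrees of freedom. For $p=2$ he proved that it is minimax under the entropy loss when $h(x)/\sqrt x$ is nondecreasing. We find the exact condition in every dimension. There is an absolute constant $C_0$ such that $\hat\Sigma^h$ is minimax for all $n\ge C_0p$ if and only if $h(x)/x^{p/(2p+4)}$ is nondecreasing. For $p=2$ the exponent is $1/4$ and the range is $n\ge3$, which cannot be enlarged. For a fixed $n\ge C_0p$, the best exponent lies below $p/(2p+4)$ by an amount of exact order $\min(p,\sqrt n)/n$. The largest exponent which preserves the order of the eigenvalues is $3n/(p+1)$, up to a bounded term.

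**Key words:** minimax, entropy loss, orthogonally equivariant, monotonic, unbiased estimator of the risk, rejective sampling.

## 1. Introduction.

We observe $S\sim W_p(\Sigma,n)$, $n\ge p\ge2$, and estimate $\Sigma$ under the entropy loss $\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p$. The risk is denoted by $\mathcal R(\Sigma,\hat\Sigma)$. Write $S=R\operatorname{diag}(\ell)R^t$ with $R$ orthogonal and $\ell_1\ge\dots\ge\ell_p$. We study estimators
$$\hat\Sigma(S)=R\operatorname{diag}(\varphi)R^t,\qquad \varphi_i=\ell_i\Psi_i,\tag{1.1}$$
and call them monotonic if $\ell_i>\ell_j$ implies $\varphi_i>\varphi_j$.

The minimax risk is
$$\mathcal R^*=-\sum_{k=1}^p\log d_k-E\log\det(\Sigma^{-1}S),\qquad d_k=(n+p+1-2k)^{-1}\tag{1.2}$$
(James and Stein 1961). Minimax estimators of the form (1.1) result from averaging the James–Stein estimator over rotations (Sharma and Krishnamoorthy 1983, Takemura 1984), or from taking $\Psi_i=d_i$ (cf Dey and Srinivasan 1985).

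Let $h:(0,\infty)\to(0,\infty)$ be continuously differentiable and put $h_i=h(\ell_i)$. Let $e_k$ be the $k$th elementary symmetric function of $h_1,\dots,h_p$. The class $\mathcal C_p$ consists of the estimators $\hat\Sigma^h$ given by (1.1) and
$$\Psi_i=\sum_{k=1}^p\{\pi_i(k)-\pi_i(k-1)\}d_k,\qquad \pi_i(k)=\frac{\partial\log e_k}{\partial\log h_i}.\tag{1.3}$$
For $p=2$ this reads $\Psi_1=wd_1+(1-w)d_2$ with $w=h_1/(h_1+h_2)$. We put $\eta_h(x)=xh'(x)/h(x)$, so that $\eta_h\ge a$ means that $h(x)/x^a$ is nondecreasing.

Perron (1990) introduced $\mathcal C_2$. He proved that $\hat\Sigma^h$ is monotonic exactly when $\eta_h\le n$, and that it is minimax when $\eta_h\ge1/2$. Perron (1992) introduced (1.3) and gave sufficient conditions in dimension $p$, which cover $h(x)=x$. His minimaxity proofs bound Stein's unbiased estimator of the risk pointwise. Sheena (2002) gave further minimax estimators and some necessary conditions for $p=2$. Takemura and Sheena (2005) studied minimaxity when the eigenvalues of $\Sigma$ are widely dispersed.

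Our aim is a condition which is necessary as well as sufficient for minimaxity itself. Put
$$a_p=\frac p{2p+4},\qquad \epsilon_{n,p}=\frac{\min(p,\sqrt n)}n .$$
We show that $\eta_h\ge a_p$ gives minimaxity for all $n\ge C_0p$, and that every other $h$ fails for all large $n$ (Theorem 3.4). For fixed $n\ge C_0p$, the best exponent lies between $a_p-C_0\epsilon_{n,p}$ and $a_p-c_0\epsilon_{n,p}$ (Theorem 3.3). The absolute constants $c_0,C_0$ are not computed. Explicit but larger exponents are given for every $n\ge p$ in Corollary 3.1, and the exact range of $n$ is found when $p=2$.

No pointwise bound on the unbiased estimator of the risk can reach $a_p$, since that estimator then exceeds $\mathcal R^*$ when the $\ell_i$ are close together. We offset this excess with a correction term whose expectation has a known sign. The sign comes from the ordering property which Sheena and Takemura (1992) used to improve on nonmonotonic estimators.

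Section 2 deals with the weights in (1.3), section 3 with $\mathcal C_p$, and section 4 with $\mathcal C_2$. The letters $c,C$ denote positive absolute constants which may change from line to line.

## 2. Properties of the weights.

We regard $\Psi$ as a function of $z_i=\log h_i$ and assume in this section that $z_1>\dots>z_p$. Put
$$z_{ij}=z_i-z_j,\qquad u_{ij}=z_{ij}/2,\qquad t_{ij}=\tanh u_{ij},\qquad D_{ij}=\Psi_j-\Psi_i,$$
$$\delta_k=d_{k+1}-d_k=2d_kd_{k+1},\qquad \varrho=d_p/d_1,\qquad K=n\sum_k d_k-p=\sum_{k<p}\delta_k\,k(p-k).$$
The subscripts $ij$ are dropped when a pair $i<j$ is understood. Note that $\Psi_i=d_p-\sum_{k<p}\delta_k\pi_i(k)$ and $\delta_k\ge\delta_1\ge1/(2n^2)$.

Draw a $k$-element subset of $\{1,\dots,p\}$ with probability proportional to the product of its $h_i$, and let $X_i$ indicate that $i$ is drawn. This is rejective sampling (Hájek 1964). We have $EX_i=\pi_i(k)$ and $v_i(k):=\operatorname{Var}X_i=\partial\pi_i(k)/\partial z_i$.

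Fix $i<j$ and let $f_k$ be the elementary symmetric functions of the other $p-2$ weights. Put $\nu_k=f_k/f_{k-1}$, with $\nu_0=\infty$ and $\nu_{p-1}=0$. By Newton's inequalities, $k\nu_k/(p-1-k)$ is nonincreasing for $1\le k\le p-2$. The law of $(X_i,X_j)$ satisfies
$$P_{00}:P_{10}:P_{01}:P_{11}=f_k:h_if_{k-1}:h_jf_{k-1}:h_ih_jf_{k-2}.\tag{2.1}$$
Hence $P_{11}$, $1-P_{00}$ and $\pi_i$ are nondecreasing in $k$, and $\operatorname{Cov}(X_i,X_j)\le0$. With $Q=P_{10}+P_{01}$ we obtain
$$\pi_i-\pi_j=tQ,\qquad v_i+v_j\le\operatorname{Var}(X_i-X_j)=Q(1-t^2Q)\le2(v_i+v_j).\tag{2.2}$$
Since $\sum X_i=k$, we also have
$$\sum_{i<j}Q=k(p-k),\qquad\sum_{i<j}Q(1-t^2Q)=p\sum_iv_i.\tag{2.3}$$
Put $V_i=\sum_kv_i(k)$ and $\bar Q=\sum_kQ(k)$. Then
$$D=t\sum_k\delta_kQ(k)\ge\delta_1t\bar Q,\qquad \bar Q\ge V_i+V_j,\qquad K=\sum_{i<j}D/t.\tag{2.4}$$

Extend the probabilities (2.1) and $\pi_i$ to $s\in[0,p]$ by linear interpolation. Each $\pi_i$ is then a continuous distribution function, and $\sum_i\pi_i(s)=s$. Between $k-1$ and $k$, (2.1) holds with each $f_r$ replaced by $f_r+\lambda f_{r-1}$ for some $\lambda>0$. These are again elementary symmetric functions, so the covariance stays nonpositive. Thus, for all $s$,
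$$\pi_i(1-\pi_j)\le\tfrac{1+t}2Q,\qquad\pi_j(1-\pi_i)\le\tfrac{1-t}2Q.\tag{2.5}$$
From $P_{10}=e^{z_{ij}}P_{01}$ we also get
$$\pi_j\le\pi_i\le e^{z_{ij}}\pi_j,\qquad 1-\pi_j\le e^{z_{ij}}(1-\pi_i).\tag{2.6}$$

**Lemma 2.1.** $V_i\ge\frac16\sum_{j\ne i}e^{-|z_{ij}|}$.

**Proof.** Integration over each unit interval gives
$$\int_0^p\pi_i(1-\pi_i)\,ds=V_i+\tfrac16\sum_k\{\pi_i(k)-\pi_i(k-1)\}^2\le V_i+\tfrac16 .$$
The left side equals $\sum_j\int\pi_i(1-\pi_i)\,d\pi_j$. By (2.6), its $j$th term is at least $e^{-|z_{ij}|}\int\pi_j(1-\pi_j)\,d\pi_j=e^{-|z_{ij}|}/6$. QED.

**Lemma 2.2.** For $i<j$ we have $\sum_k\{\pi_i(k)-\pi_j(k)\}\le(p+1)z_{ij}/6$. Hence $D_{ij}\le\delta_{p-1}(p+1)z_{ij}/6$.

**Proof.** Scale the weights so that $h_i=e^u$ and $h_j=e^{-u}$. With $x=\nu_k$ and $y=1/\nu_{k-1}$ we have $xy\le1$ and $\pi_i(k)-\pi_j(k)=2\sinh u/(2\cosh u+x+y)$. Let $q_k(s)=(2+xe^{-s}+ye^s)^{-1}$. The derivative of the difference in $u$ is
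$$\frac{4+2(x+y)\cosh u}{(2\cosh u+x+y)^2}\le\frac{4+2(x+y)\cosh u}{(2\cosh u+x+y)^2-4(1-xy)\sinh^2u}=q_k(u)+q_k(-u).$$
It therefore suffices to show that $\sum_{k=1}^{p-1}q_k(s)\le(p+1)/6$.

Put $\sigma_k=(1+\nu_ke^{-s})^{-1}$, so that $\sigma_0=0$ and $\sigma_{p-1}=1$. The sum equals the concave function
$$\Phi(\sigma)=\sum_{k=1}^{p-1}\Big(\frac1{\sigma_k}+\frac1{1-\sigma_{k-1}}\Big)^{-1}.$$
For $\theta>0$ let $\sigma_k^\theta=k/\{k+\theta(p-1-k)\}$. By Newton's inequalities, $\sigma_k=\sigma_k^{\theta_k}$ for $1\le k\le p-2$, with $\theta_k$ nonincreasing. So $\sigma_k-\sigma_k^\theta$ has the sign of $\theta-\theta_k$.

Next, $\partial\Phi/\partial\sigma_k=(1-b_k)^2-b_{k+1}^2$, where $b_k=\sigma_k/(1+\sigma_k-\sigma_{k-1})$. At $\sigma^\theta$, the sum $b_k+b_{k+1}$ increases with $k$, and it decreases through the value $1$ as $\theta$ grows. Hence this derivative has the sign of $\theta-\theta_k'$, with $\theta'_k$ nondecreasing. The closed intervals with endpoints $\theta_k,\theta_k'$ meet pairwise, so they have a common point $\theta$. For this point concavity gives
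$$\Phi(\sigma)\le\Phi(\sigma^\theta)+\nabla\Phi(\sigma^\theta)\cdot(\sigma-\sigma^\theta)\le\Phi(\sigma^\theta).$$

Finally, the increments $g_k=\sigma_k^\theta-\sigma_{k-1}^\theta$ have sum $1$. They form a convex sequence, since $1/g_k$ is a product of two positive affine functions of $k$. By Chebyshev's sum inequality, applied to $g_k+g_{p-k}$, their mean with weights $k(p-k)$ is at most $1/(p-1)$. Jensen's inequality now gives
$$\Phi(\sigma^\theta)=\sum_k\frac{k(p-k)}{p-1}\,\frac{g_k}{1+g_k}\le\frac{p(p+1)}6\cdot\frac1p .$$
QED.

Let $Z_i$ have distribution function $\pi_i$, and put $k_i=\lceil Z_i\rceil$ and $\xi_i=\log(\Psi_i/d_{k_i})$. Expectations of these variables are taken with $z$ fixed. Define
$$\Lambda=\sum_i\log\frac{\Psi_i}{d_i},\qquad T=\sum_{i<j}\Big(\frac1t-t\Big)D,\qquad\omega_{ij}=\int P_{00}\,dP_{11}\ge0,$$
$$W=\sum_i(Ee^{\xi_i}-1),\qquad\mathcal E_i=E(\sinh\xi_i-\xi_i).$$

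**Lemma 2.3.** We have
$$\Lambda=\frac W2-\sum_i\mathcal E_i\ge0,\qquad W=T+2\sum_{i<j}\omega tD\le K,\qquad\sum_i|\mathcal E_i|\le\frac W6\log\varrho .$$

**Proof.** The weights in (1.3) are doubly stochastic, so $\Lambda=\sum E\xi_i$. Since $Ee^{-\xi_i}=1$, the first identity follows, and $\Lambda\ge0$ by Jensen's inequality. The last claim follows from $|\xi_i|\le\log\varrho$ and $|\sinh\xi-\xi|\le|\xi|(\cosh\xi-1)/3$.

Let $\beta_{ij}=1-2\int\pi_j\,d\pi_i=-\beta_{ji}$. Then $\sum_j\beta_{ij}=p-2EZ_i=p+1-2Ek_i$. Hence $Ee^{\xi_i}=\Psi_i(n+\sum_j\beta_{ij})$ and $W=K-\sum_{i<j}\beta D$. Substituting $\pi_i=P_{11}+\frac{1+t}2Q$ and $\pi_j=P_{11}+\frac{1-t}2Q$ gives
$$\beta=\int(\pi_i\,d\pi_j-\pi_j\,d\pi_i)=2t\int Q\,dP_{11}=t(1-2\omega).\tag{2.7}$$
In particular $0\le\beta\le t$. The claims on $W$ now follow from (2.4). QED.

The inequality $\beta\le t$ is related to Yu's (2012) comparison of rejective and successive sampling. We shall need the size of the difference $t-\beta$.

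## 3. Properties of $\mathcal C_p$.

**Theorem 3.1.** (monotonicity property). If $\hat\Sigma^h$ is monotonic, then $\eta_h\le3n/(p+1)$. Conversely, $\hat\Sigma^h$ is monotonic if $\eta_h\le\max(1,b)$, where
$$b=\frac{3(n-p+1)(n-p+3)}{(p+1)(n+p-1)}>\frac{3n}{p+1}-9 .$$

**Proof.** **(Necessity).** Take $\ell=(xe^\varepsilon,x,\dots,x)$ and let $\varepsilon\downarrow0$. Every $\Psi_i$ tends to $\bar d=\sum d_k/p$, and $D_{12}/\varepsilon\to\eta_h(x)K/\{p(p-1)\}$ by (2.2) and (2.3). So $\varphi_1>\varphi_2$ forces $\eta_h(x)\le p(p-1)\bar d/K$. With $\rho_k=p+1-2k$, Chebyshev's sum inequality gives
$$K=\sum_k\frac{\rho_k^2}{n^2-\rho_k^2}\ge\frac{p^2-1}3\sum_k\frac1{n^2-\rho_k^2}=\frac{p(p^2-1)\bar d}{3n}.$$

**(Sufficiency).** Let $\ell_i>\ell_j$. If $z_i\le z_j$, then $\Psi_i\ge\Psi_j$ and $\varphi_i>\varphi_j$. Otherwise Lemma 2.2 gives $\log(\Psi_j/\Psi_i)<D_{ij}/d_1\le z_{ij}/b$. Also $\log(\Psi_j/\Psi_i)<z_{ij}$, by (2.6) and $\Psi_i=d_1+\sum\delta_k(1-\pi_i(k))$. Since $z_{ij}\le\max(1,b)\log(\ell_i/\ell_j)$, we again get $\varphi_i>\varphi_j$. QED.

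We turn to minimaxity. Call a map $\Theta:\mathbb R^p\to\mathbb R^p$ regular if it commutes with permutations, is bounded, and has bounded continuous first derivatives. Put $y_i=\log\ell_i$, $y_{ij}=y_i-y_j$ and $A_i(\ell)=E\{(R^t\Sigma^{-1}R)_{ii}\mid\ell\}$.

**Lemma 3.1.** (Stein 1977; Sheena and Takemura 1992). If $\Theta$ is a regular function of $y$, then $E\sum_iA_i\ell_i\Theta_i=E\,\mathcal L\Theta$, where
$$\mathcal L\Theta=n\sum_i\Theta_i+\sum_{i<j}\coth(y_{ij}/2)(\Theta_i-\Theta_j)+2\sum_i\frac{\partial\Theta_i}{\partial y_i}.$$
Moreover $0<A_1\le\dots\le A_p$.

The first statement is Stein's identity in logarithmic coordinates. For the second, note that $A_i=-2\,\partial\log F_\Sigma/\partial\ell_i$, where
$$F_\Sigma(\ell)=\int_{O(p)}\exp\{-\tfrac12\operatorname{tr}(\Sigma^{-1}R\operatorname{diag}(\ell)R^t)\}\,dR .$$
This function is symmetric and convex, hence Schur convex.

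When $\eta_h$ is bounded, Lemma 3.1 and (1.2) give
$$\mathcal R^*-\mathcal R(\Sigma,\hat\Sigma^h)=E\alpha,\qquad\alpha=p-\mathcal L\Psi+\Lambda.\tag{3.1}$$
For $a>0$ and a function $\Theta$ of $z$, define
$$\mathcal L_a\Theta=n\sum_i\Theta_i+\sum_{i<j}\coth(u_{ij}/a)(\Theta_i-\Theta_j)+2a\sum_i\frac{\partial\Theta_i}{\partial z_i}.$$
Let $\alpha_a=p-\mathcal L_a\Psi+\Lambda$, which is $\alpha$ for $h(x)=x^a$. By (2.4),
$$\alpha_a=\Lambda+\sum_k\delta_k\Big\{2a\sum_iv_i(k)-\sum_{i<j}Q(k)\big(1-t\coth(u/a)\big)\Big\}.\tag{3.2}$$

**Theorem 3.2.** Let $a>0$. Suppose that a regular function $\chi$ of $z$ has the following properties for $z_1>\dots>z_p$.

(a) $\sum_iB_ie^{z_i/a}\chi_i\le0$ whenever $0\le B_1\le\dots\le B_p$.

(b) $\Theta=\Psi-\chi$ satisfies $\Theta_1\le\dots\le\Theta_p$ and $\partial\Theta_i/\partial z_i\le0$.

(c) $\alpha_a+\mathcal L_a\chi\ge0$.

Then $\hat\Sigma^h$ is minimax for every $h$ with $\eta_h\ge a$.

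**Proof.** Suppose first that $\eta_h$ is bounded. The numbers $B_i=A_i\ell_ie^{-z_i/a}$ are nondecreasing in $i$, so (a) gives $\sum A_i\ell_i\Psi_i\le\sum A_i\ell_i\Theta_i$. Since $y_{ij}\le z_{ij}/a$ for $i<j$ and $dz_i/dy_i\ge a$, (b) gives $\mathcal L\Theta\le\mathcal L_a\Theta$. Hence $E\operatorname{tr}(\Sigma^{-1}\hat\Sigma^h)\le E\mathcal L_a\Theta$, and
$$\mathcal R^*-\mathcal R(\Sigma,\hat\Sigma^h)\ge E(\alpha_a+\mathcal L_a\chi)\ge0 .$$
In general, replace $\eta_h$ by $\min(\eta_h,M)$, let $M\to\infty$, and apply Fatou's lemma to the losses. QED.

**Lemma 3.2.** For $0<a\le1/2$,
$$\alpha_a\ge\Lambda-\Big(1-a-\frac{2a}p\Big)T+\min\Big(\frac{1-2a}3,\frac{2a}p\Big)\,\delta_1\sum_iV_i\sum_jt_{ij}^2 .$$

**Proof.** The addition formulas give
$$1-t\coth(u/a)=\frac{1-t^2}2\Big\{1+\frac{\sinh(u/a-2u)}{\sinh(u/a)}\Big\}.\tag{3.3}$$
The function $\log(\sinh x/x)$ is convex and vanishes at $0$, so it is superadditive. The last ratio is therefore at most $(1-2a)\,2u/\sinh2u$. Also $2u/\sinh 2u=(1-t^2)t^{-1}\operatorname{artanh}t\le1-2t^2/3$. Thus (3.3) is at most $(1-t^2)\{1-a-(1-2a)t^2/3\}$.

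By (2.3), $p\sum v_i=\sum_{i<j}\{Q(1-t^2)+t^2Q(1-Q)\}$. Substitution in (3.2) yields
$$\alpha_a\ge\Lambda-\Big(1-a-\frac{2a}p\Big)T+\sum_k\delta_k\sum_{i<j}t^2Q\Big\{\frac{1-2a}3(1-t^2)+\frac{2a}p(1-Q)\Big\}.$$
Now use $(1-t^2)+(1-Q)\ge1-t^2Q$ and (2.2). QED.

The choice $\chi=0$ already gives explicit conditions.

**Corollary 3.1.** For every $n\ge p$, $\hat\Sigma^h$ is minimax if $\eta_h\ge p/(p+1)$. If also $n\ge p^2/3$, it is minimax as soon as
$$\eta_h\ge a_p\Big(1+\frac13\log\frac{n+p-1}{n-p+1}\Big).$$

**Proof.** Conditions (a) and (b) hold for $\chi=0$, so we need only $\alpha_a\ge0$.

Let $a=p/(p+1)$. For fixed $k$ and $i<j$, put $x=\pi_i(1-\pi_j)$, $y=\pi_j(1-\pi_i)$ and $\gamma_{ij}=-\operatorname{Cov}(X_i,X_j)$. Then $e^{2u}=(x+\gamma_{ij})/(y+\gamma_{ij})\le x/y=:e^{2u'}$. Since $xy=v_iv_j$,
$$Q(1-t\coth(u/a))\le2\gamma_{ij}+2\sqrt{xy}\,\frac{\sinh((1-a)u'/a)}{\sinh(u'/a)}\le2\gamma_{ij}+(1-a)(v_i+v_j).$$
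The sum over pairs is at most $\{1+(1-a)(p-1)\}\sum v_i=2a\sum v_i$. Hence $\alpha_a\ge\Lambda\ge0$.

Now let $a=a_p(1+\frac13\log\varrho)$. From $\coth x\le1/x+x/3$ we get $n\ge p^2/3\ge(p-1)\coth(3/p)$. Thus $\log\varrho\le6/p\le3$ and $a\le1/2$. Lemma 2.3 gives $\Lambda\ge\frac12(1-\frac13\log\varrho)T=(1-a-2a/p)T$, and Lemma 3.2 applies. QED.

The choice $\chi=0$ fails at the critical exponent. For $a\le a_p$, the limit of $\alpha_a$ at $z=0$ is at most
$$\Lambda-K/2=p\{\mu_4/4-\mu_2^2/2+O(p^6/n^6)\},$$
where $\mu_r$ is the average of $\{(p+1-2k)/n\}^r$ over $k$. Since $\mu_2=(p^2-1)/(3n^2)$ and $\mu_4\le9\mu_2^2/5$, the limit is negative for $n\ge Cp$.

The next three lemmas locate this deficit and construct a $\chi$ which covers it. They assume $n\ge20p$ and $z_1>\dots>z_p$. Put
$$m_i=\#\{j:|z_{ij}|\le1\},\qquad I_i=\{j:|z_{ij}|\le4\},\qquad M_i=\#I_i,\qquad B=\sum_im_i^2(m_i-1),$$
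$$G=G_1+G_2,\qquad G_1=\sum_{i<j}\omega t^2\bar Q,\qquad G_2=\frac1p\sum_iV_i\sum_jt_{ij}^2 .$$
Thus $G$ measures the spread of the $z_i$ and $B$ measures their clustering.

**Lemma 3.3.** Each of the following sums is at most $CG$:
$$\sum_{i<j}t^2(1-\beta)\bar Q,\qquad\sum_iM_i\sum_{j\in I_i}z_{ij}^2,\qquad\sum_{i:\,2\le m_i\le p/2}m_i .$$

**Proof.** By (2.7), $1-\beta\le1-t+2\omega$. For the first sum it is thus enough to bound $\sum t^2(1-t)\bar Q$. We distinguish two kinds of pairs.

Suppose that some $r\ne i,j$ has $z_j-1\le z_r\le z_i+1$. Then $\sum_k(-1)^kf_kh_r^{-k}=0$. Some $\nu_k$ must lie in $[h_r/3,3h_r]$, since otherwise the largest term would exceed all the others together in absolute value. For this $k$ we have $h_j/9\le\nu_k\le9h_i$. By monotonicity and (2.1),
$$\omega\ge\frac12P_{00}(k)P_{11}(k+1)\ge\frac{h_ih_j}{2(\nu_k+h_i+h_j+h_ih_j/\nu_k)^2}\ge\frac{h_j}{800h_i}\ge\frac{1-t}{1600}.$$
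These pairs contribute at most $CG_1$.

For any other pair, $j=i+1$ and both $\sum_rt_{ir}^2$ and $\sum_rt_{jr}^2$ are at least $cp\,t_{ij}^2$. Also $(1-t)\bar Q\le2(V_i+V_j)$ by (2.2). Each index belongs to at most two such pairs, so they contribute at most $CG_2$.

For the second sum, let $j\in I_i$, $j\ne i$, and order this pair. Then $1-\beta\ge1-t\ge c$ and $t^2\ge cz_{ij}^2$, while $\bar Q\ge V_i\ge cM_i$ by Lemma 2.1. So the second sum is bounded by a multiple of the first. Finally, $2\le m_i\le p/2$ implies $V_i\ge cm_i$ and $\sum_jt_{ij}^2\ge cp$, so the third sum is at most $CG_2$. QED.

**Lemma 3.4.** We have
$$n^2\sum_i|\mathcal E_i|\le C\sqrt{p/n}\,(G+B/n),\qquad n^2\epsilon_{n,p}T\le C(G+B/n).$$

**Proof.** Let $x_i=-2(k_i-Ek_i)/(n+p+1-2Ek_i)$. Then $Ex_i=0$, $|x_i|\le1/9$ and $\xi_i=\log(1+x_i)+\log E(1+x_i)^{-1}$. Hence $\xi_i=x_i+O(x_i^2+Ex_i^2)$, and
$$\mathcal E_i=\tfrac16Ex_i^3+O(Ex_i^4),\qquad T\le W\le Cn^{-2}\sum_i\operatorname{Var}k_i.\tag{3.4}$$
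The variable $k_i-Z_i$ is uniform on $(0,1)$ and independent of $k_i$. So $\operatorname{Var}Z_i=\operatorname{Var}k_i+1/12$, the third central moments of $Z_i$ and $k_i$ agree, and the fourth is larger for $Z_i$.

The variable $U_i=\pi_i(Z_i)$ is also uniform. Since $Z_i=\sum_j\pi_j(Z_i)$, we can write $Z_i=m_iU_i+Y_i'+Y_i''$, where
$$Y_i'=\sum_{j:|z_{ij}|\le1}(\pi_j-\pi_i)(Z_i),\qquad Y_i''=\sum_{j:|z_{ij}|>1}\pi_j(Z_i).$$
By (2.2), the Cauchy–Schwarz inequality and Lemma 3.3, $\sum\operatorname{Var}Y_i'\le CG$. Both $Y_i''$ and $Z_i-Y_i''$ are nondecreasing in $Z_i$, so $\operatorname{Var}Y_i''\le\Gamma_i:=\operatorname{Cov}(Z_i,Y_i'')$.

For $i<j$, Hoeffding's covariance formula gives
$$\operatorname{Cov}(Z_i,\pi_j(Z_i))=\int_0^p\Big\{\pi_i(s)\int_s^p(1-\pi_i)\,d\pi_j+(1-\pi_i(s))\int_0^s\pi_i\,d\pi_j\Big\}ds.$$
As $1-\pi_i$ decreases, the first inner integral is at most $(1-\pi_j(s))(1-\beta)/2$. The second is at most $\pi_j(s)$. By (2.5) and $\beta\le t$, the covariance is at most $(1-\beta)\bar Q$. The same bound holds for $\operatorname{Cov}(Z_j,\pi_i(Z_j))$, because $\int_0^s\pi_j\,d\pi_i\le\pi_i(s)(1-\beta)/2$ and $\int_s^p(1-\pi_j)\,d\pi_i\le1-\pi_i(s)$. With $s_i^2=\operatorname{Var}(Y_i'+Y_i'')$, Lemma 3.3 now gives
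$$\sum_i(\Gamma_i+s_i^2)\le CG.\tag{3.5}$$

If $m_i=1$, then $\operatorname{Var}k_i=\operatorname{Var}Z_i-\operatorname{Var}(Z_i-Y_i'')\le2\Gamma_i$. Since $|k_i-Ek_i|\le p$, (3.4) gives $n^2|\mathcal E_i|\le C(p/n)\Gamma_i$.

If $m_i\ge2$, expand the central moments of $m_iU_i+(Y_i'+Y_i'')$. The third central moment of $U_i$ vanishes and $|Y_i'+Y_i''|\le p$. We obtain $\operatorname{Var}k_i\le m_i^2+2s_i^2$ and
$$n^2|\mathcal E_i|\le C\Big(\frac{m_i^2s_i+ps_i^2}n+\frac{m_i^4+p^2s_i^2}{n^2}\Big)\le C\sqrt{\frac pn}\Big(s_i^2+\frac{m_i^3}n\Big).$$
Together with (3.5), this proves the first claim.

For the second claim, note that $\epsilon_{n,p}m_i^2\le2m_i^3/n$ when $m_i>p/2$, and that $\epsilon_{n,p}m_i^2\le m_i+m_i^3/n$ always. Apply (3.4), (3.5) and the last bound of Lemma 3.3. QED.

**Lemma 3.5.** For $1/5\le a\le1/2$ there is a regular $\chi^0$ which satisfies condition (a) and
$$|\chi_i^0-\chi_j^0|\le Cpn^2D_{ij}\quad(i<j),\qquad\Big|\frac{\partial\chi_i^0}{\partial z_i}\Big|\le Cpn^2\Big|\frac{\partial\Psi_i}{\partial z_i}\Big|,\tag{3.6}$$
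$$\mathcal L_a\chi^0\ge c_1B-C_1nG.\tag{3.7}$$
Here $c_1,C_1$ are positive absolute constants.

**Proof.** Fix a smooth $\phi:\mathbb R\to[0,1]$ which equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Define
$$g(x,x')=\phi(x)\phi(x')\{1-e^{(x'-x)/a}\},\qquad\chi_i^0=\sum_{j,r}g(z_{ir},z_{jr}).$$
Condition (a) holds because
$$\sum_iB_ie^{z_i/a}\chi_i^0=\sum_r\sum_{i<j}\phi(z_{ir})\phi(z_{jr})(B_i-B_j)(e^{z_i/a}-e^{z_j/a})\le0 .$$

Only terms with $j,r\in I_i$ and $j\ne i$ contribute to $\chi_i^0$ or to its derivatives. There are $M_i(M_i-1)\le CpV_i$ such terms, by Lemma 2.1. Since $g$ is bounded and Lipschitz, we get $|\chi_i^0-\chi_j^0|\le Cp\,t_{ij}(V_i+V_j)$ and $|\partial\chi_i^0/\partial z_i|\le CpV_i$. Then (3.6) follows from (2.4) and $-\partial\Psi_i/\partial z_i\ge\delta_1V_i$.

To prove (3.7), fix $r$ and put $x_i=z_{ir}$ and $H_r=M_r\sum_{i\in I_r}x_i^2$. We apply $\mathcal L_a$ to the vector $g_i=\sum_jg(x_i,x_j)$ and split the result into three parts.

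The first part consists of $n\sum g_i$ and the pairs which are not contained in $I_r$. It equals $\sum_i\zeta(x_i)g_i$, where $\zeta(x)=n+\sum_{j\notin I_r}\coth\{(x-x_j)/(2a)\}$. On $[-2,2]$ we have $|\zeta|,|\zeta'|\le Cn$. Symmetrization turns this part into
$$\sum_{i<j}\phi(x_i)\phi(x_j)\{\zeta(x_i)e^{-x_i/a}-\zeta(x_j)e^{-x_j/a}\}(e^{x_i/a}-e^{x_j/a})\ge-CnH_r .$$

The second part is the sum, over $i,i',j\in I_r$ with $i<i'$, of
$$\coth\{(x_i-x_{i'})/(2a)\}\,\{g(x_i,x_j)-g(x_{i'},x_j)\}.$$
Every term is at least $-C$. It is at least $c$ if $|x_i|,|x_{i'}|,|x_j|\le1$, since $\partial g/\partial x\ge c$ on $[-1,1]^2$ and $\coth x\ge1/x$ for $x>0$. There are $m_r^2(m_r-1)/2$ triples of this kind. The number of other triples is at most $3M_r^2\sum_{I_r}x_i^2\le3pH_r$.

The third part is $2a\sum_{i,j\in I_r}\partial g(z_{ir},z_{jr})/\partial z_i$. Its terms are bounded, and they are nonnegative when $|x_i|,|x_j|\le1$. At most $2H_r$ terms remain.

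The three parts add up to at least $cm_r^2(m_r-1)-CnH_r$. Sum over $r$ and apply Lemma 3.3. QED.

**Theorem 3.3.** (minimax property). There are absolute constants $c_0,C_0>0$ such that the following hold for all $p\ge2$ and $n\ge C_0p$.

(i) If $\eta_h\ge a_p-c_0\epsilon_{n,p}$, then $\hat\Sigma^h$ is minimax.

(ii) If $h(x)=x^a$ with $0<a\le a_p-C_0\epsilon_{n,p}$, then $\hat\Sigma^h$ is not minimax.

**Proof.** **(Part i).** Take $c_0\le1$, $C_0\ge20$ and $a=a_p-c_0\epsilon_{n,p}$. Then $1/5\le a<1/2$ and $1-a-2a/p\le\frac12+2c_0\epsilon_{n,p}$. The minimum in Lemma 3.2 is at least $1/(3p)$. Lemmas 2.3 and 3.2, with (2.4), give
$$\alpha_a\ge\delta_1(G_1+G_2/3)-\sum_i\mathcal E_i-2c_0\epsilon_{n,p}T .$$
By Lemma 3.4 it follows that
$$n^2\alpha_a\ge G/6-C(\sqrt{p/n}+c_0)(G+B/n).$$
Put $\chi=\chi^0/(12C_1n^3)$. It satisfies (a), and by (3.6) it satisfies (b) when $C_0$ is large. By (3.7),
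$$n^2(\alpha_a+\mathcal L_a\chi)\ge\frac G{12}+\frac{c_1}{12C_1}\,\frac Bn-C(\sqrt{p/n}+c_0)\Big(G+\frac Bn\Big).$$
This is nonnegative when $c_0$ is small and $C_0$ is large. Theorem 3.2 completes the proof of (i).

**(Part ii).** We first prove an upper bound. Suppose that $n\ge4p$, that $\eta_h$ is bounded with $\eta_h\le a$ for some $a\in(0,1/2]$, and that $\Sigma$ is a multiple of the identity. We claim that
$$\mathcal R^*-\mathcal R(\Sigma,\hat\Sigma^h)\le K\{(1+2/p)(a-a_p)+Cp/n\}.\tag{3.8}$$
Expression (3.1) reads
$$\alpha=\sum_{i<j}\coth(y_{ij}/2)D_{ij}+2\sum_i\eta_h(\ell_i)\sum_k\delta_kv_i(k)-K+\Lambda .$$
The second term is at most $2aK/p$ by (2.3). Lemma 2.3 gives $\Lambda\le K(\frac12+\frac16\log\varrho)$, and this holds for all $z$ by symmetry and continuity.

For the first term, Lemma 2.2 gives $D_{ij}\le a\delta_{p-1}(p+1)y_{ij}/6$, the case $z_i\le z_j$ being trivial. Moreover $y\coth(y/2)\le2+y^2/6$, and
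$$E\sum_{i<j}y_{ij}^2\le E(\operatorname{tr}S\operatorname{tr}S^{-1})-p^2=\frac{p(p-1)(p+2)}{n-p-1}.$$
Since $\delta_{p-1}p(p^2-1)/6\le\varrho^2K$, the first term has expectation at most $a\varrho^2K(1+Cp/n)$. As $\varrho\le1+Cp/n$, (3.8) follows.

Next, suppose that $x^a$ gives a minimax estimator for $(n,p)$, with $p\ge3$. We show that it also does for $(n-1,p-1)$, by dispersing one eigenvalue (cf Takemura and Sheena 2005). Take $S_0\sim W_p(\operatorname{diag}(1,\Sigma'),n)$, multiply its first row and column by $\lambda$, and let $\lambda\to\infty$. Then $\ell_1\to\infty$. The other eigenvalues tend to those of the Schur complement of the first entry, whose law is $W_{p-1}(\Sigma',n-1)$. Further, $\pi_1(k)\to1$ for $k\ge1$, and $\pi_i(k)$ tends to the value at $k-1$ for the remaining weights. The numbers $d_2,\dots,d_p$ are the constants (1.2) for $(n-1,p-1)$. So the bounded function (3.2) tends to its counterpart for $(n-1,p-1)$, and $E\alpha_a\ge0$ passes to the limit.

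Finally, let $a\le a_p$ and suppose that $x^a$ gives a minimax estimator. Descend to dimension $q=\min(p,\lceil\sqrt n\,\rceil)$, with $n-p+q\ge n/2$ degrees of freedom. There (3.8) forces $a\ge a_q-Cq/n$. We have $q/n\le2\epsilon_{n,p}$ and $a_p-a_q\le\epsilon_{n,p}$. Hence $a\ge a_p-C\epsilon_{n,p}$, which proves (ii) when $C_0$ is large. QED.

**Theorem 3.4.** For every $p\ge2$ and every $h$, the following are equivalent.

(i) $h(x)=x^{p/(2p+4)}v(x)$ with $v$ nondecreasing.

(ii) $\hat\Sigma^h$ is minimax for every $n\ge C_0p$.

(iii) $\hat\Sigma^h$ is minimax for infinitely many $n$.

**Proof.** In view of Theorem 3.3, only (iii) $\Rightarrow$ (i) needs proof. Suppose that $\eta_h(x_0)<a_p$. Choose $a\in(0,a_p)$ and a function $\tilde h$ which equals $h$ near $x_0$ and has $\eta_{\tilde h}$ bounded and at most $a$. Take $\Sigma=(x_0/n)I$ and let $n\to\infty$.

By (3.8) and $K\ge1/(2n^2)$, we have $\liminf n^2\{\mathcal R(\Sigma,\hat\Sigma^{\tilde h})-\mathcal R^*\}>0$. The estimators $\hat\Sigma^h$ and $\hat\Sigma^{\tilde h}$ agree when all the $\ell_i$ are near $x_0$, and the complementary event has exponentially small probability. Both estimators lie between $d_1S$ and $d_pS$, so their losses have bounded second moments. By the Cauchy–Schwarz inequality their risks differ by $o(n^{-2})$. Therefore $\hat\Sigma^h$ is minimax for only finitely many $n$. QED.

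Combining Theorems 3.1 and 3.4, $\hat\Sigma^h$ is monotonic and minimax whenever $n\ge C_0p$ and
$$\frac p{2p+4}\le\eta_h\le\frac{3n}{p+1}-9 .$$

## 4. Properties of $\mathcal C_2$.

Let $p=2$, and write $t=t_{12}$, $s=t^2$ and $N=n^2-1$. Then $\Psi_1=(n-t)/N$ and $\Psi_2=(n+t)/N$. Expressions (3.2) and (3.3) become
$$\frac{N\alpha_a}{1-s}=2a-1-\frac{\sinh(u/a-2u)}{\sinh(u/a)}+\frac N{1-s}\log\Big(1+\frac{1-s}N\Big).\tag{4.1}$$
Put $\tau=(\ell_1-\ell_2)/(\ell_1+\ell_2)$. When $\Sigma=I$, $\tau$ is independent of $\operatorname{tr}S$ and $P(\tau>x)=(1-x^2)^{(n-1)/2}$.

**Theorem 4.1.** The estimator $\hat\Sigma^h$ is minimax for every $n\ge3$ if and only if $h(x)=x^{1/4}v(x)$ with $v$ nondecreasing. For $n=2$ and $h(x)=x^{1/4}$ it is not minimax.

**Proof.** **(Necessity).** This is contained in Theorem 3.4.

**(Sufficiency).** We apply Theorem 3.2 with $a=1/4$ and
$$\chi=\frac{(\kappa(t),\kappa(-t))}{N(2n^2-1)},\qquad\kappa(t)=\frac{t(1-t^2)(1-t)^4}{(1+t^2)(1+2t^2)}.$$
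Since $e^{z_{12}}=(1+t)/(1-t)$, we have $e^{4z_1}\chi_1=-e^{4z_2}\chi_2\ge0$. This gives (a).

Condition (b) holds if $\kappa'\ge-17$ on $(-1,1)$. For $t\ge0$, $\kappa(t)/t$ is a product of four factors with values in $[0,1]$ and derivatives bounded by $2,4,1,2$. Hence $\kappa'(t)\ge-9$. Also $\kappa(-t)=-(1-t^2)m(t)$, where $m(t)=t(1+t)^4/\{(1+t^2)(1+2t^2)\}$. On $(0,1)$ we have $m'/m\ge1+2-1-\sqrt2>0$, so $\kappa'(-t)\ge-2m(1)=-16/3$.

For (c), put $Y(s)=(1+6s+s^2)/\{(1+s)(1+2s)\}$. Using $\coth4u=(1+6s+s^2)/\{4t(1+s)\}$ we find
$$\frac{N(2n^2-1)}{1-s}\,\mathcal L_{1/4}\chi=-\frac{8ns}{1+2s}+\frac{1+2s-s^2}{1+s}Y+s(1-s)Y' .$$
The first three terms on the right of (4.1) add up to $-1/(1+s)$. From $\log(1+x)\ge2x/(2+x)$ we get
$$\frac{N(2n^2-1)}{1-s}\,\alpha_{1/4}\ge(2n^2-1)\Big\{\frac s{1+s}-\frac{1-s}{2n^2-1-s}\Big\}\ge\frac{(2n^2-1)s}{1+s}-1+\frac s2 .$$
The sum of the two right sides increases with $n\ge3$. At $n=3$ it equals
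$$\frac s2+\frac{-s^2+17s^3+16s^4-2s^5}{(1+s)^2(1+2s)^2}\ge\frac s2-\frac s4\ge0 .$$

**(The case $n=2$).** Let $\Sigma=I$, $h(x)=x^{1/4}$ and $X=(1+s)/(1-s)$. Then $P(X>x)=1/(2x^2-1)$ for $x\ge1$, and
$$3\alpha_{1/4}=-\frac1X+3\log\Big(1+\frac2{3(1+X)}\Big).$$
With $\lambda=\sqrt2\log(1+\sqrt2)$, partial fractions give
$$E\,\frac1X=2-\lambda>0.753,\qquad E\,\frac2{1+X}=12\log2-6\lambda<0.840 .$$
By Jensen's inequality, $3E\alpha_{1/4}<-0.753+3\log1.28<0$. QED.

For powers, the question can be settled separately for each $n$. With $t=\tanh(a\operatorname{artanh}\tau)$, define
$$\Xi_n(a)=(n-1)\int_0^1\Big\{\frac{2(nt\tau-1)}{n^2-1}+\log\frac{n^2-t^2}{n^2-1}\Big\}\,\tau(1-\tau^2)^{(n-3)/2}\,d\tau .$$

**Theorem 4.2.** For each $n\ge2$, $\Xi_n$ has a unique zero $a_n^*$ in $(0,1/2)$. The estimator with $h(x)=x^a$ is minimax if and only if $a\ge a_n^*$. It is monotonic and minimax if and only if $a_n^*\le a\le n$.

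**Proof.** Since $\operatorname{tr}\hat\Sigma^h=(n-t\tau)\operatorname{tr}S/N$, we have $\Xi_n(a)=\mathcal R^*-\mathcal R(I,\hat\Sigma^h)$. The expression in braces is negative for $a\le0$ and strictly increasing in $t$ on $[0,\tau]$. Also $\Xi_n(1/2)>0$ by (4.1). So $a_n^*$ exists and is unique, and no $a<a_n^*$ gives a minimax estimator.

Let $a_n^*\le a\le1/2$. The right side of (4.1) increases with $u$. Hence there is a $\tau_0\in[0,1)$ such that $\alpha_a$ is nonpositive for $\tau<\tau_0$ and nonnegative for $\tau>\tau_0$. We use the classical sign change argument (cf Karlin 1968).

The likelihood ratio of $\ell$ under $\Sigma$ and under $I$ is proportional to $e^{\operatorname{tr}S/2}F_\Sigma(\ell)$. By Schur convexity it is nondecreasing in $\tau$ at fixed trace. Averaging over the trace shows that the likelihood ratio $L(\tau)$ of $\tau$ is nondecreasing. Therefore
$$E_\Sigma\,\alpha_a=E_I\{L(\tau)\alpha_a\}\ge L(\tau_0)\,\Xi_n(a)\ge0 .$$
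The values $a>1/2$ are covered by Corollary 3.1. The condition $a\le n$ for monotonicity is Theorem 2.1 of Perron (1990). QED.
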